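\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\arctanh}{arctanh}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Universal optimality of periodic Marine Reserve networks\\ along a moderately fished coastline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of Marine Reserves has to serve many species at once. These move over very different distances, and there is rarely agreement on how much each of them is worth. How large should the reserves be, and how far apart? This question is studied at steady state on a homogeneous one-dimensional coastline, for non-interacting species which diffuse, are recruited at constant rates, and are exposed to a common fishing effort. Suppose that the species have the same natural mortality and catchability, and that fishing mortality is at most twice natural mortality. It is shown that any non-uniform distribution of effort can be replaced by a periodic network of identical reserves which uses the same average effort, gives the same yield of a chosen reference species, and \emph{simultaneously} increases the density of every less mobile species and the yield of every more mobile one, unless the distribution already is that network. The factor two is sharp. Mortalities and catchabilities may also differ, within explicit bounds. Consequently, if in this sense the species to be conserved are less mobile than those to be fished, then for any number of species and any weights, either uniform fishing is optimal, or the unique optimal policy is a periodic network. For two species and costless effort, uniform fishing or a periodic network is shown to be optimal with no restriction on the parameters. The main tool is a sharp gradient inequality for the steady state of a single species.
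\end{abstract}

\section{Introduction}
Marine Reserves, regions that are closed to fishing, are usually planned as networks, and much of the planning concerns the size and spacing of their components \cite{gaines}. Several obstacles stand in the way of deriving size and spacing from an optimization problem:
\begin{itemize}
\item In spatially implicit models, such as those that compare reserves with effort control for one species \cite{hastings99} or for a fishery with bycatch \cite{hastings17}, only the closed fraction of the coast matters. Spatially explicit studies such as \cite{moffitt} compare prescribed arrangements, and leave open whether some other arrangement would do better.
\item Fishing gear is not selective. A reserve that is large enough to retain a sedentary species also locks up part of a mobile commercial stock. Species with many different ranges might therefore be expected to call for reserves of many different sizes.
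\item An optimal design normally depends on the weights given to yield and conservation, and on the parameters of every species. The former are disputed, and the latter are mostly unknown.
\end{itemize}

The purpose of this paper is to overcome these obstacles in the model of De Leenheer \cite{deleenheer}, applied to a community of species which share one fishing effort. The effort may vary along the coast in an arbitrary measurable way between zero and a maximal value. Fix its average, and fix the yield of one reference species. Exactly one periodic network of identical reserves matches these two numbers, unless the effort is uniform. The main result, Theorem \ref{universal}, says that this network beats every other policy with the same two numbers, species by species. It leaves more of each less mobile species in the water, and it lands more of each more mobile species. No weights are involved, and the network is computed from the reference species alone. Following \cite{cohn}, such simultaneous optimality is called universal.

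The theorem has two restrictions. Fishing mortality must not exceed twice natural mortality, and differences in mortality and catchability must be small compared to differences in mobility, as specified in (\ref{order}). The first restriction is sharp (Theorem \ref{sharp}). The theorem determines the optimal policy for any number of species ordered in this way, proves that the optimal size and spacing are unique, and gives an exact test for when a network beats an intermediate uniform effort (Corollary \ref{community}). Both restrictions can be dropped from the statement that uniform fishing or a periodic network is optimal, when there are just two species and effort has no cost (Theorem \ref{two}).

Optimal control was applied to the placement of reserves by Neubert \cite{neubert}, who found networks numerically in a logistic model, and in \cite{deleenheer}, where at most one reserve is ever optimal. Both papers treat one species, and their reserves owe their position to a lethal boundary. Here the coast has no distinguished points, and the pattern is created by the conflict between species. Mathematically, the closest results concern energies in which short-range attraction competes with long-range repulsion. Periodicity of their minimizers in one dimension was proved in \cite{muller,ren,giuliani}, and global minimality of lamellae for the Ohta--Kawasaki and Yukawa energies has recently been obtained in higher dimensions \cite{reggiani,calibration}. The present problem differs in two respects. First, the repulsion in those energies is quadratic in the pattern, whereas here attraction and repulsion are both nonlocal, non-quadratic functionals of the control. Secondly, one pattern is shown to be extremal for a continuum of functionals of both kinds, at every closed fraction. The proof obtains all these comparisons by integrating a single inequality with respect to the diffusion constant.

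\section{Model and problem formulation}
The densities $U_i$ of $N$ species evolve according to
\begin{equation}\label{unscaled}
\partial_tU_i=D_i\,\partial_{xx}U_i+R_i-\mu_iU_i-c_ih(x)U_i,\qquad i=1,\dots,N.
\end{equation}
The positive constants $D_i$, $R_i$, $\mu_i$ and $c_i$ are the diffusion constant, recruitment rate, natural mortality and catchability. A \emph{control} is a measurable function $h:\reals\to[0,\bar h]$ which is periodic, with an \emph{arbitrary} period. The average over a period is written $\av{\cdot}$, and controls that agree a.e.\ are identified. Any distribution of effort on a coast of any finite length with no-flux ends is included, by even reflection. Lethal ends are discussed in Remark \ref{ends}.

With prices $P_i$, conservation weights $Q_i$ and a cost $K$ per unit of effort, the functional of \cite{deleenheer} becomes
\begin{equation}\label{J}
J(h)=\sum_{i=1}^N\Big(P_i\av{c_ihU_i}+Q_i\av{U_i}\Big)-K\av{h},
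\end{equation}
where $U_i$ is the periodic steady state. A control is \emph{optimal} if it maximizes $J$ among all controls, of all periods. Setting
$$
u_i=c_iU_i/R_i,\qquad d_i=D_i/c_i,\qquad m_i=\mu_i/c_i,\qquad w_i=(Q_i-P_i\mu_i)R_i/c_i
$$
reduces each species to a pair $(d,m)$, whose steady state is the unique periodic solution of
\begin{equation}\label{ss}
du''-(m+h(x))u+1=0.
\end{equation}
Its average density is denoted by $y(h;d,m)=\av{u}$, and the average effort by $e=\av h$. Averaging (\ref{ss}) shows that the scaled yield is
\begin{equation}\label{yield}
\av{hu}=1-m\,y(h;d,m).
\end{equation}
Thus a lower density is the same thing as a higher yield, and $J=\sum_iP_iR_i+j$, where
\begin{equation}\label{j}
j(h)=\sum_{i=1}^Nw_i\,y(h;d_i,m_i)-K\av h .
\end{equation}
Species $i$ is called \emph{protected} if $w_i>0$, and \emph{commercial} if $w_i<0$.

Finally, a species $(d_1,m_1)$ is said to be \emph{less mobile} than $(d_2,m_2)$, written $(d_1,m_1)\prec(d_2,m_2)$, if
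\begin{equation}\label{order}
d_1<d_2\qquad\text{and}\qquad
\left|\ln\frac{m_2}{m_1}\right|\le\frac14\left(2-\frac{\bar h}{\min(m_1,m_2)}\right)\ln\frac{d_2}{d_1}.
\end{equation}
This relation requires $\bar h\le2\min(m_1,m_2)$. If $m_1=m_2\ge\bar h/2$, it just says that $d_1<d_2$. If $\bar h\le\min(m_1,m_2)$, it allows the $m_i$ to differ by a factor $2$ as soon as the $d_i$ differ by a factor $16$.

\section{Periodic networks and some preliminary properties of controls}
Throughout, the following abbreviations are used:
$$
M=m+\bar h,\qquad \Lambda=\frac1m-\frac1M,\qquad k_0=\sqrt{m/d},\qquad k_1=\sqrt{M/d},\qquad A(\rho)=\rho\coth\rho .
$$
The steady state is the maximizer in
\begin{equation}\label{var}
y(h;d,m)=\max_v\av{2v-dv'^2-(m+h)v^2},
\end{equation}
where $v$ ranges over the $H^1$ functions with the period of $h$. It depends smoothly on $d$, $m$ and $h$, and hence
\begin{equation}\label{deriv}
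\partial_dy=-\av{u'^2},\qquad \partial_my=-\av{u^2},\qquad \delta y=-\av{u^2\,\delta h}.
\end{equation}

\begin{lemma}\label{range}
If $h$ is not constant, then $1/M<u<1/m$, and $(e,y)$ belongs to the open convex set
$$
{\cal D}_m=\Big\{(e,y)\;\Big|\;0<e<\bar h,\ \ \frac1{m+e}<y<\frac1m-\frac e{mM}\Big\}.
$$
\end{lemma}
\begin{proof}
The operator $-d\,\partial_{xx}+m+h$ maps $1/m-u$ to $h/m$, and $u-1/M$ to $(\bar h-h)/M$. The strong maximum principle gives the bounds on $u$. By (\ref{yield}), $my<1-e/M$. Dividing (\ref{ss}) by $u$, averaging, and using Jensen's inequality gives $m+e=\av{1/u}+d\av{u'^2/u^2}>1/y$, since $u$ is not constant.
\end{proof}

For $r,s>0$, the \emph{periodic network} $h_{r,s}$ is the control in which reserves ($h=0$) of length $2r$ alternate with fishing grounds ($h=\bar h$) of length $2s$. Its translates are regarded as the same network. It has half period $\ell=r+s$, closed fraction $f=r/\ell$, and average effort $e=(1-f)\bar h$.

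\begin{lemma}\label{networks}
There holds that
\begin{equation}\label{formula}
y(h_{r,s};d,m)=\frac fm+\frac{1-f}M-\Lambda^2\left[\frac{A(k_0r)}{fm}+\frac{A(k_1s)}{(1-f)M}\right]^{-1}.
\end{equation}
For fixed $(d,m)$, the map $(r,s)\mapsto(e,y)$ is a diffeomorphism of $(0,\infty)^2$ onto ${\cal D}_m$. For $0<f<1$, the right-hand side of (\ref{formula}) is analytic in $(f,\ell^2)$ near $\ell=0$, and
\begin{equation}\label{small}
y=\frac1{m+e}+\frac{\bar h^2f^2(1-f)^2}{3d(m+e)^2}\,\ell^2+O(\ell^4).
\end{equation}
\end{lemma}
\begin{proof}
Use the index $i=0$ for a reserve and $i=1$ for a fishing ground, and put $r_0=r$, $r_1=s$, $\bar u_0=1/m$ and $\bar u_1=1/M$. By symmetry, if $x$ is measured from the center of a zone of type $i$, then
\begin{equation}\label{profile}
|u-\bar u_i|=X_i\frac{\cosh k_ix}{\cosh k_ir_i},\qquad X_0+X_1=\Lambda,\qquad k_0X_0\tanh k_0r_0=k_1X_1\tanh k_1r_1=:p.
\end{equation}
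The last two relations express continuity of $u$ and $u'$. The integral of $|u-\bar u_i|$ over half a zone is $p/k_i^2$, so that $\ell y=r/m+s/M-d\Lambda p$. Solving (\ref{profile}) for $p$ gives (\ref{formula}). Since $A'>0$, the derivative of $y$ with respect to $\ell$ at fixed $f$ is positive. The limits of $y$ as $\ell\to0$ and $\ell\to\infty$ are the two bounds that define ${\cal D}_m$. The last statement holds because $A$ is even and analytic, with $A(\rho)=1+\rho^2/3+O(\rho^4)$.
\end{proof}

\begin{remark}\label{ends}{\bf (Boundary effects)}
Let $u$ and $\tilde u$ take values in $[0,1/m]$ and solve (\ref{ss}) on $[x_1,x_2]$ with the same $h$. Comparison with the supersolution $m^{-1}[\exp(-k_0(x-x_1))+\exp(-k_0(x_2-x))]$ gives
\begin{equation}\label{local}
\int_{x_1}^{x_2}|u-\tilde u|\,dx\le\frac2{mk_0}.
\end{equation}
On a coast of length $L$, replacing no-flux ends by the lethal ends of \cite{deleenheer} therefore changes $J$ by $O(1/L)$, uniformly in $h$. For the same reason, the restriction of an optimal control to such a coast is optimal there up to $O(1/L)$.
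\end{remark}

\section{A sharp inequality for a single species}
For $\nu\in\reals$ and $(e,y)\in{\cal D}_m$, define
$$
\Xi_{m,\nu}(e,y)=\av{du'^2+\nu mu^2},
$$
where $u$ is the steady state of the periodic network with data $(e,y)$. This smooth function does not depend on $d$, because $d$ can be set to $1$ by rescaling $x$. In this section it is assumed that
\begin{equation}\label{cone}
\eta:=\frac{\bar h}m\le2\qquad\text{and}\qquad|\nu|\le\frac{2-\eta}4 .
\end{equation}
The first result compares periodic networks with each other.

\begin{theorem}\label{concave}
If (\ref{cone}) holds, then the Hessian of $\Xi_{m,\nu}$ is negative definite at every point of ${\cal D}_m$.
\end{theorem}

The proof is given in Appendix A. The second result compares periodic networks with arbitrary controls. The graph of $u$ is cut into monotone arcs, and each arc is compared with an extremal one. This device is familiar from Kolmogorov's comparison theorem for derivatives \cite{kolmogorov}.

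\begin{theorem}\label{inequality}
If (\ref{cone}) holds, then the steady state of every non-constant control satisfies
\begin{equation}\label{key}
\av{du'^2+\nu mu^2}\le\Xi_{m,\nu}\big(\av h,\av u\big),
\end{equation}
with equality only if $h$ is a periodic network.
\end{theorem}
\begin{proof}
Let $d=1$. Let $\lambda_0+\lambda_1e+\lambda_2y$ be the tangent plane of $\Xi=\Xi_{m,\nu}$ at $(\av h,\av u)$, and let $h^\sharp$ be the periodic network that belongs to this point. The difference between the two sides of (\ref{key}) is the average of $u'^2+\nu mu^2-\lambda_0-\lambda_1h-\lambda_2u$. Since $h=(u'/u)'+u'^2/u^2+1/u-m$, this is also the average of
$$
{\cal L}=\Big(1-\frac{\lambda_1}{u^2}\Big)u'^2-\varphi(u),\qquad\text{where}\quad
\varphi(u)=\lambda_0+\lambda_1\Big(\frac1u-m\Big)+\lambda_2u-\nu mu^2 .
$$
By Theorem \ref{concave}, $\Xi$ lies below its tangent plane, and stays a positive distance below it outside any neighborhood of the point of tangency. This has two consequences:
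\begin{itemize}
\item[(a)] The integral of $\cal L$ over a half period of any periodic network, from a minimum to a maximum of its steady state, is at most $0$. It vanishes only for $h^\sharp$.
\item[(b)] $\varphi>0$ on $(1/M,1/m)$. Indeed, as $\ell\to0$ at fixed $f$, the steady state of a network converges in $C^1$ to the constant $1/(m+e)$, and $\av{\cal L}\to-\varphi(1/(m+e))$.
\end{itemize}
By (b), ${\cal L}<0$ wherever $u'=0$. The set $\{u'\ne0\}$ is a countable union of bounded intervals, which will be called arcs. It is claimed that $I=\int{\cal L}\,dx\le0$ on each arc, with equality only if the arc is a half period of $h^\sharp$. The claim proves (\ref{key}). If equality holds in (\ref{key}), then finitely many such half periods cover a period, rising and falling in turn, and so $h$ is a translate of $h^\sharp$.

To prove the claim, assume by reflection that $u$ increases from $u_-$ to $u_+$. Regard $E=u'^2$ as a function of $u$. Then $E(u_\pm)=0$, and
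\begin{equation}\label{E}
2(mu-1)\le\frac{dE}{du}\le2(Mu-1),\qquad
I=\int_{u_-}^{u_+}\left[\Big(1-\frac{\lambda_1}{u^2}\Big)\sqrt E-\frac{\varphi(u)}{\sqrt E}\right]du .
\end{equation}
Put $\sigma=\sqrt{\max(\lambda_1,0)}$. Note that ${\cal L}<0$ where $u\le\sigma$, and that the integrand in (\ref{E}) is strictly increasing in $E$ where $u\ge\sigma$. In particular $I<0$ if $u_+\le\sigma$, so assume that $u_+>\sigma$. Let $\sigma_*=\max(\sigma,u_-)$, and define $E_0$ and $E_1$ by
$$
\frac{dE_0}{du}=2(mu-1),\quad E_0(u_+)=0,\qquad\qquad\frac{dE_1}{du}=2(Mu-1),\quad E_1(\sigma_*)=E(\sigma_*).
$$
By (\ref{E}), $E_0\ge E$ on the whole arc, $E_1\ge E$ above $\sigma_*$, and $E_1\le E$ below $\sigma_*$. Hence the increasing function $E_1$ has a zero $\hat u_-\in[u_-,\sigma_*]$. The function $\hat E=\min(E_0,E_1)$ on $[\hat u_-,u_+]$ describes a half period $\hat u$ of a periodic network. Its integral $\hat I$ is at most $0$ by (a). Moreover, replacing $E$ by $\hat E$ increases the part of $I$ above $\sigma_*$, strictly unless $E=\hat E$ there. If $\sigma\le u_-$, this proves the claim.

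It remains to consider $u_-<\sigma<u_+$. Then $\lambda_1=\sigma^2$, and
\begin{equation}\label{taylor}
1-\frac{\lambda_1}{u^2}=\frac d{du}\frac{(u-\sigma)^2}u,\qquad
\varphi(u)=\varphi(\sigma)+\varphi'(\sigma)(u-\sigma)+\Big(\frac1u-\nu m\Big)(u-\sigma)^2 .
\end{equation}
There are two cases.
\begin{itemize}
\item If $\varphi'(\sigma)\ge0$, integrate by parts on the portion of the arc where $u>\sigma$. The boundary terms vanish, and $(u''+1)/u=m+h$. This portion therefore contributes
$$
-\int\Big[(m+h-\nu m)(u-\sigma)^2+\varphi'(\sigma)(u-\sigma)+\varphi(\sigma)\Big]dx<0,
$$
because $\nu<1$. The other portion also contributes a negative amount, so $I<0$.
\item If $\varphi'(\sigma)<0$, then $\varphi$ is decreasing on $(1/M,\sigma]$, by (\ref{taylor}) and since $1/u>\nu m$. The portion where $u<\sigma$ contributes
\begin{equation}\label{lower}
-\int_{u_-}^\sigma\Big(\frac{\sigma^2}{u^2}-1\Big)\sqrt E\,du-\int\varphi(u)\,dx .
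\end{equation}
On $[\hat u_-,\sigma]$ there holds that $\hat E=E_1\le E$. So the first integral is smaller for $\hat u$ than for $u$, strictly unless the two portions coincide. For the second integral, place both arcs so that they reach the level $\sigma$ at $x=0$, where they have the same slope. For $x\le0$ on the arc of $\hat u$,
$$
\hat u(x)-u(x)=\int_x^0\frac{\sinh k_1(\xi-x)}{k_1}\,(\bar h-h(\xi))\,u(\xi)\,d\xi .
$$
Hence $u\le\hat u$ and $u'\ge\hat u'$ there. The arc of $u$ thus extends at least as far to the left as that of $\hat u$, and $\varphi(u)\ge\varphi(\hat u)$ on the latter. Since $\varphi>0$, the second integral in (\ref{lower}) is no larger for $\hat u$ than for $u$. Altogether $I\le\hat I\le0$, and equality forces $u=\hat u$ to be a half period of $h^\sharp$.
\end{itemize}
This establishes the claim.
\end{proof}

\section{Solving the optimal control problem}
\subsection{The case $\bar h\le2m$.}
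By (\ref{deriv}), the left-hand side of (\ref{key}) is the rate at which the average density changes when the species is gradually made less mobile. Integrating (\ref{key}) yields the main result.

\begin{theorem}\label{universal}
Let $(d_0,m_0)$ be a reference species with $\bar h\le2m_0$, and let $h$ be a non-constant control. There is a unique periodic network $h^\sharp$ such that
$$
\av{h^\sharp}=\av h\qquad\text{and}\qquad y(h^\sharp;d_0,m_0)=y(h;d_0,m_0).
$$
Unless $h$ is a translate of $h^\sharp$, the following hold, with $\prec$ defined in (\ref{order}):
\begin{itemize}
\item Every species $(d,m)\prec(d_0,m_0)$ has a strictly higher average density under $h^\sharp$ than under $h$.
\item Every species $(d,m)\succ(d_0,m_0)$ has a strictly lower average density, and hence a strictly higher yield, under $h^\sharp$ than under $h$.
\end{itemize}
\end{theorem}
\begin{proof}
Existence and uniqueness of $h^\sharp$ follow from Lemmas \ref{range} and \ref{networks}. If $h$ is not a translate of $h^\sharp$, then by uniqueness it is not a periodic network at all. Given $(d,m)$, put $\tau_1=\ln(d_0/d)$ and $\nu=\ln(m_0/m)/\tau_1$. Join the two species by the path
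$$
d(\tau)=d_0\exp(-\tau),\qquad m(\tau)=m_0\exp(-\nu\tau),\qquad\tau\text{ between }0\text{ and }\tau_1.
$$
Since $m(\tau)\ge\min(m,m_0)$, condition (\ref{order}) implies (\ref{cone}) along the whole path. Let $y(\tau)$ and $y^\sharp(\tau)$ be the average densities of the species $(d(\tau),m(\tau))$ under $h$ and $h^\sharp$. By (\ref{deriv}) and Theorem \ref{inequality},
\begin{equation}\label{flow}
\frac{dy}{d\tau}<\Xi_{m(\tau),\nu}(e,y),\qquad\frac{dy^\sharp}{d\tau}=\Xi_{m(\tau),\nu}(e,y^\sharp),\qquad y(0)=y^\sharp(0).
\end{equation}
So $y-y^\sharp$ has a negative derivative at each of its zeros. It is therefore negative for $\tau>0$, and positive for $\tau<0$.
\end{proof}

Theorem \ref{universal} reduces to periodic networks and constants the maximization of any objective, linear or not, which increases with the densities of the less mobile species and with the yields of the more mobile ones. The objective may depend in any way on the average effort and on the average density of the reference species. For the functional (\ref{j}) more can be said.

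\begin{corollary}\label{community}
Suppose that there is a pair $(d_0,m_0)$ such that $(d_i,m_i)\preceq(d_0,m_0)$ for all protected species, and $(d_i,m_i)\succeq(d_0,m_0)$ for all commercial species. Here $\preceq$ means $\prec$ or $=$, and at least one of these relations is assumed to be strict. Then exactly one of the following holds:
\begin{enumerate}
\item A constant control is optimal.
\item There is a unique optimal control up to translation, and it is a periodic network.
\end{enumerate}
If $e^*\in(0,\bar h)$ maximizes $j$ among constant controls, then the second alternative holds if and only if
\begin{equation}\label{test}
\sum_{i=1}^N\frac{w_i}{d_i(m_i+e^*)^2}>0 .
\end{equation}
\end{corollary}
\begin{proof}
By Theorem \ref{universal}, $j(h)<j(h^\sharp)$ unless $h$ is constant or a periodic network. The last term of (\ref{formula}) is bounded by a constant times $\min(f,1-f,1/\ell)$. Hence $j(h_{r,s})$ extends continuously to $(f,\ell)\in[0,1]\times[0,\infty]$. On the sides $f=0$, $f=1$ and $\ell=0$, its values are those of constant controls. On the side $\ell=\infty$, they are convex combinations of $j(0)$ and $j(\bar h)$. So if no constant control is optimal, then optimal controls exist and are periodic networks.

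Using the reference species, regard $j(h_{r,s})$ as a function $\Phi$ of $(e,y)\in{\cal D}_{m_0}$. It is claimed that $\Phi$ is strictly concave, which gives uniqueness. Take two distinct networks and a species $i$ with $w_i\neq0$ other than the reference. Let $(e,y(\tau))$ be a fixed proper convex combination of their data along the path to species $i$ used above. These data are distinct for every $\tau$ by Lemma \ref{networks}. By Theorem \ref{concave}, $y(\tau)$ therefore satisfies the strict inequality in (\ref{flow}). Comparison with the network that has data $(e,y(0))$ shows that the density of species $i$ is a strictly concave function on ${\cal D}_{m_0}$ if $w_i>0$, and a strictly convex one if $w_i<0$. The remaining terms of (\ref{j}) are affine, and the claim follows.

If (\ref{test}) holds, then by (\ref{small}) networks with average effort $e^*$ and small $\ell$ beat the constant $e^*$. Suppose that (\ref{test}) fails. By Lemma \ref{networks}, $(f,\ell^2)$ are smooth coordinates near the boundary point $(e^*,1/(m_0+e^*))$ of ${\cal D}_{m_0}$, and $\Phi$ is smooth up to that point. Its derivative along the boundary vanishes there, and its inward derivative is at most $0$. Since ${\cal D}_{m_0}$ is convex and $\Phi$ is concave, $\Phi\le j(e^*)$ everywhere.
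\end{proof}

\subsection{The case $\bar h>2m$.}
The factor $2$ cannot be increased, even if only two diffusion constants are involved.

\begin{theorem}\label{sharp}
Let $\bar h>2m$ and $d_1<d_0$. There is a control $h$ with values in $\{0,\bar h\}$ such that the periodic network $h^\sharp$ with the same average effort and the same average density of $(d_0,m)$ satisfies $y(h^\sharp;d_1,m)<y(h;d_1,m)$.
\end{theorem}
\begin{proof}
Suppose not. Let $\Psi(e,y)$ be the density of $(d_1,m)$ under the network whose data for $(d_0,m)$ are $(e,y)$. Consider controls in which long stretches of two networks alternate, in any fixed proportion. By (\ref{local}), their average effort and densities converge to the corresponding convex combinations as the stretches become longer. It follows that $\Psi$ is concave.

Now fix $r$ and let $f\to0$. With $\varepsilon=k_0r\sqrt{m/M}$, formula (\ref{formula}) gives
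$$
\frac{y-1/M}f\to\Lambda-m\Lambda^2+m\Lambda^2\psi(\varepsilon),\qquad
\psi(\varepsilon)=1-\frac1{A(\varepsilon\sqrt{M/m})+\varepsilon}=\varepsilon+\kappa\varepsilon^2+O(\varepsilon^3),
$$
where $\kappa=M/(3m)-1>0$. Passing from $d_0$ to $d_1$ multiplies $\varepsilon$ by $\lambda=\sqrt{d_0/d_1}>1$. The concavity inequality for $\Psi(e,\cdot)$ at any three values of $r$ survives in the limit. Thus $\psi(\lambda\varepsilon)$ is a concave function of $z=\psi(\varepsilon)$. But $\psi(\lambda\varepsilon)=\lambda z+\kappa\lambda(\lambda-1)z^2+O(z^3)$, which is a contradiction.
\end{proof}

\subsection{The case of two species.}
Although universality is lost under heavy fishing, periodicity survives when the conflict is between two species only.

\begin{theorem}\label{two}
Let $N=2$, $K=0$ and $w_1>0>w_2$, and let $d_1,d_2,m_1,m_2,\bar h$ be arbitrary positive numbers.
\begin{itemize}
\item If $d_1\ge d_2$, then a constant control is optimal.
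\item If $d_1<d_2$, then either a constant control is optimal, or optimal controls exist and each of them is a periodic network. The latter holds whenever $j$ attains its maximum among constant controls at some $e^*\in(0,\bar h)$.
\end{itemize}
\end{theorem}

The proof is given in Appendix B. It does not use Theorems \ref{concave} and \ref{inequality}, and it does not show that the optimal network is unique.

\section{Discussion}
The size and spacing of reserves were optimized for a community (\ref{unscaled}) with a common fishing effort, among all measurable distributions of that effort. Table \ref{summary} collects the results. In the original parameters, $\eta=c\bar h/\mu$ is the ratio of maximal fishing mortality to natural mortality, and mobility is measured by $D/c$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|}
\hline
{\bf Community} & {\bf Conclusion}\\
\hline
Any number of species, $\eta\le2$, & periodic networks are universally optimal;\\
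protected $\preceq$ reference $\preceq$ commercial & optimum uniform, or a unique periodic network\\
\hline
Equal $\mu/c$, $\eta>2$ & universal optimality fails\\
\hline
Two species, $K=0$, protected one has smaller $D/c$ & optimum uniform, or a periodic network\\
\hline
Two species, $K=0$, otherwise & optimum uniform\\
\hline
\end{tabular}
\caption{Overview of the results.}
\label{summary}
\end{table}

In the first row, a design requires only two decisions: the fraction $f$ of the coast to be closed, and the yield $Y$ of the reference species. By (\ref{yield}) and (\ref{formula}), the reserves then have length $2f\ell$ and their centers are $2\ell$ apart, where $\ell$ solves
$$
\frac YR=\frac{(1-f)\eta}{1+\eta}+\frac{\eta^2}{(1+\eta)^2}
\left[\frac{A\big(f\ell\sqrt{\mu/D}\big)}f+\frac{A\big((1-f)\ell\sqrt{(1+\eta)\mu/D}\big)}{(1-f)(1+\eta)}\right]^{-1}.
$$
The right-hand side decreases with $\ell$, and it sweeps out every yield that a non-uniform policy with this average effort can achieve. Nothing needs to be known about the other species beyond their position in the order (\ref{order}). In particular, a wide spread of mobilities gives no reason to mix reserves of different sizes, or to add partially protected zones. Such designs can only help if the order is violated, for instance by a highly mobile protected species, or if fishing is heavy.

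The single reserve of \cite{deleenheer} and the networks found here have a common origin. A species is worth protecting when $Q>P\mu$, which is the threshold of \cite{deleenheer}. With one species and no lethal boundary, this threshold decides between closing everything and closing nothing. With species on both sides of it, spill-over across the edge of a reserve is a loss for some and a gain for others, and the balance sets a length scale.

Several questions remain. The constant $1/4$ in (\ref{order}) is not claimed to be optimal. The optimal policy for three or more species under heavy fishing is not determined here. Currents, density-dependent recruitment and two-dimensional habitats are also outside the scope of the proofs, which rely on (\ref{var}) and on cutting the steady state into monotone arcs.

\appendix
\renewcommand\thesection{Appendix \Alph{section}}
\renewcommand\thesubsection{\Alph{section}.\arabic{subsection}}

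\section{Proof of Theorem \ref{concave}}
\subsection{Elementary inequalities}
For $\rho>0$, put
$$
t=\tanh^2\rho,\qquad A=A(\rho),\qquad n=A-1,\qquad a=(1-t)A,\qquad b=1-a,\qquad \theta=2n-b,\qquad C=\frac{2an}b .
$$
Then $At=n+b$ and $t-b=(1-t)n$, and
$$
n=\sum_{k\ge1}\frac{t^k}{2k+1},\qquad b=\sum_{k\ge1}\frac{2t^k}{4k^2-1},\qquad\theta=\sum_{k\ge2}\frac{4(k-1)}{4k^2-1}t^k .
$$
The following inequalities will be needed:
\begin{equation}\label{elem}
3b^2<4tn,\qquad\theta>\frac{b^2}2,\qquad\frac32b<At<\frac t{1-t},\qquad aA^2<1,\qquad0<C<1 .
\end{equation}
For the first, write $b/t=2/3+\varepsilon$, where $\varepsilon=\sum_{k\ge1}2t^k/((2k+1)(2k+3))<1/3$. Then $3(b/t)^2<4/3+5\varepsilon$, while $4n/t\ge4/3+6\varepsilon$ term by term. The second follows from the first, since $\theta\ge\frac45tn$ term by term. The third follows from $\theta>0$ and $a<1$. The fourth is Lazarevi\'c's inequality $\sinh^3\rho>\rho^3\cosh\rho$. It holds because $\sinh\rho\,\cosh^{-1/3}\rho$ has derivative $\frac23\cosh^{2/3}\rho+\frac13\cosh^{-4/3}\rho>1$. Finally, $a(2A-1)\le aA^2<1$ gives $C<1$.

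For a real parameter $\gamma$, put $W=2A-1+\gamma$, and define the quadratic form
\begin{equation}\label{form}
q_\gamma(\xi,\zeta)=\frac{(W-b)\xi^2-2(tW-b)\xi\zeta+t(W-1-a)\zeta^2}{1-t}-\frac32b(\gamma-C)\zeta^2 .
\end{equation}

\begin{lemma}\label{forms}
\begin{enumerate}
\item[(i)] The form $q_\gamma$ is positive definite for $-1/4\le\gamma\le C$. For such $\gamma$, and for $\xi\zeta\le0$,
$$q_\gamma\ge\frac{3b(1+\gamma)}{2t}\,\xi^2 .$$
\item[(ii)] Let $\gamma\ge C$. Then $q_\gamma\ge q_C$ for $\xi\zeta\le0$, and for all $(\xi,\zeta)$,
$$q_\gamma\ge q_C-\frac{b(\gamma-C)}{2t}\,\xi^2 .$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) With $z=\xi-\zeta$, the form reads $q_\gamma=\alpha\zeta^2+2W\zeta z+\beta z^2$, where
$$
\alpha=a+\gamma-\frac32b(\gamma-C),\qquad\beta=\frac{W-b}{1-t}=\frac Aa(1+\gamma+\theta)>0 .
$$
Since $q_\gamma$ is affine in $\gamma$, it suffices to check that $\alpha\beta>W^2$ at both endpoints.

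At $\gamma=C$, there holds that $W=1+2n/b$ and $\alpha=aW$. Hence
$$
\frac{\alpha\beta-W^2}W=A\Big(\frac{2n}b+a\Big)-1-\frac{2n}b=\frac{\theta(n+b)-nb^2}b .
$$
If $n\le b$, this is positive because $\theta>b^2/2$. If $n>b$, it is positive because $\theta>b>b^2$.

At $\gamma=-1/4$, there holds that $W=2n+\frac34$ and $\alpha=a(3n+\frac58)+\frac18$. Using $1/a>(1+n)^2$,
$$
\alpha\beta=(1+n)\Big(3n+\frac58+\frac1{8a}\Big)\Big(\frac34+\theta\Big)\ge\Big(\frac34+4n+\frac{27}8n^2\Big)\Big(\frac34+\theta\Big),
$$
so that $\alpha\beta-W^2\ge\theta(\frac34+4n)-\frac{47}{32}n^2$. On the other hand, $4n^2=b^2+\theta(2n+b)\le\theta(2+4n)$. Thus $\theta(\frac34+4n)\ge\frac32n^2>\frac{47}{32}n^2$, as required.

For the second statement, note that $tW-b\ge2At-\frac54t-\frac23At>0$ by (\ref{elem}). The coefficient of $\zeta^2$ in (\ref{form}) is positive, by definiteness. So if $\xi\zeta\le0$, then $q_\gamma\ge\beta\xi^2$, and $\beta\ge(1+\gamma)/(1-t)\ge3b(1+\gamma)/(2t)$.

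(ii) From (\ref{form}),
$$
q_\gamma-q_C=(\gamma-C)\Big[\xi^2+\frac t{1-t}(\xi-\zeta)^2-\frac32b\zeta^2\Big].
$$
If $\xi\zeta\le0$, the bracket is nonnegative by (\ref{elem}). In general, the Cauchy--Schwarz inequality gives
$$
\Big(1+\frac b{2t}\Big)\xi^2+\frac t{1-t}(\xi-\zeta)^2\ge\Big(\frac{2t}{2t+b}+\frac{1-t}t\Big)^{-1}\zeta^2 .
$$
The last coefficient is at least $3b/2$ if and only if $3b^2(1-t)\le4t(t-b)$. This follows from the first inequality in (\ref{elem}).
\end{proof}

\subsection{The Hessian}
Let $d=1$, so that $k_0^2=m$ and $k_1^2=M$. Fix a point of ${\cal D}_m$, with tangent plane $\lambda_0+\lambda_1e+\lambda_2y$, and consider the following function of a periodic network:
$$
F=(r+s)\,\big(\Xi_{m,\nu}-\lambda_0-\lambda_1e-\lambda_2y\big).
$$
It vanishes together with its gradient at the chosen point. It therefore suffices to show that its Hessian is negative definite there, in any coordinates. Use the coordinates $(X_0,p)$ from (\ref{profile}), in which $X_1=\Lambda-X_0$ and $r_i=k_i^{-1}\arctanh(p/(k_iX_i))$.

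Put $E_i=k_i^2X_i^2-p^2$. This is the constant value of $k_i^2(u-\bar u_i)^2-u'^2$ on a zone of type $i$. The integral of $k_i^2(u-\bar u_i)^2+u'^2$ over half the zone is $X_ip$. Hence, over half the zone,
$$
\int u'^2=\frac{X_ip-r_iE_i}2,\qquad\int(u-\bar u_i)^2=\frac{X_ip+r_iE_i}{2k_i^2},\qquad\int|u-\bar u_i|=\frac p{k_i^2}.
$$
With $\omega_i=1-\nu m/k_i^2>0$, it follows that
$$
F=Bp-\frac12\sum_{i=0,1}\omega_iG_i(X_i,p),\qquad G_i=X_ip+r_i(E_i+\delta_i),
$$
for constants $B,\delta_0,\delta_1$ that do not depend on the network.

Evaluate the quantities of the previous subsection at $\rho_i=k_ir_i$. Put $W_i=\delta_i/E_i$, and define $\gamma_i$ by $W_i=2A_i-1+\gamma_i$. Dropping the index, there holds that $t=p^2/(kX)^2$, $r=pA/(k^2X)$, $\partial_Xr=-p/E$ and $\partial_pr=X/E$. Differentiation gives
\begin{gather*}
G=pX(1+a+aW),\qquad G_X=p(1-\gamma),\qquad G_p=X(2+W-2At),\qquad pG_p-G=pXb(\gamma-C),\\
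G_{XX}=\frac{2p}X\,\frac{W-b}{1-t},\qquad G_{Xp}=1-\gamma-2\,\frac{tW-b}{1-t},\qquad G_{pp}=\frac{2X}p\,\frac{t(W-1-a)}{1-t}.
\end{gather*}
At the chosen point $\partial F/\partial X_0=0$ and $p\,\partial F/\partial p-F=0$, which means that
\begin{equation}\label{critical}
\omega_0(1-\gamma_0)=\omega_1(1-\gamma_1),\qquad\sum_{i=0,1}\omega_iX_ib_i(\gamma_i-C_i)=0 .
\end{equation}
Consider a nonzero direction, written as $dX_i=X_i\xi_i$ and $dp=p\zeta$, where $X_0\xi_0+X_1\xi_1=0$. By the first relation in (\ref{critical}), the terms $1-\gamma_i$ of $G_{Xp}$ cancel in the second derivative of $F$. By the second, the last term of (\ref{form}) can be added without changing the sum. Thus the second derivative of $F$ in this direction is $-pS$, where
$$
S=\sum_{i=0,1}\omega_iX_i\,q_{\gamma_i}(\xi_i,\zeta),
$$
and each form is taken at its own $\rho_i$. It remains to show that $S>0$.

By (\ref{critical}), the two indices can be named $i$ and $i'$ in such a way that
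$$
\Delta:=\omega_iX_ib_i(\gamma_i-C_i)=\omega_{i'}X_{i'}b_{i'}(C_{i'}-\gamma_{i'})\ge0 .
$$
Since $\gamma_i>0$, the first relation in (\ref{critical}) gives $\gamma_{i'}>1-\omega_i/\omega_{i'}$. By (\ref{cone}), $|\omega_0-\omega_1|=|\nu|\eta/(1+\eta)$ and $\omega_{i'}\ge1-|\nu|\ge(2+\eta)/4$. Therefore
$$
-\gamma_{i'}<\frac{\eta(2-\eta)}{(1+\eta)(2+\eta)}\le\min\Big(\frac14,\ \frac{2-\eta}{4+\eta}\Big).
$$
The two bounds in the minimum follow from $5\eta^2-5\eta+2>0$ and from $\eta\le2$ respectively. The first makes Lemma \ref{forms}(i) applicable to $i'$. The second gives
\begin{equation}\label{three}
3\,\frac{1+\gamma_{i'}}{1-\gamma_{i'}}\ge1+\eta\ge\frac{k_i^2}{k_{i'}^2}.
\end{equation}

If $\xi_i\zeta\le0$, then $S\ge\omega_iX_iq_{C_i}(\xi_i,\zeta)>0$ by Lemma \ref{forms}. If $\xi_i\zeta>0$, then $\xi_{i'}\zeta<0$. Note that $\xi_l^2/t_l=k_l^2(dX_0/p)^2$ for $l=0,1$. Hence Lemma \ref{forms} gives
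$$
S\ge\omega_iX_iq_{C_i}(\xi_i,\zeta)+\frac12\Big(\frac{dX_0}p\Big)^2\Big[3\omega_{i'}X_{i'}b_{i'}(1+\gamma_{i'})k_{i'}^2-\Delta k_i^2\Big].
$$
Since $C_{i'}<1$, there holds that $\Delta\le\omega_{i'}X_{i'}b_{i'}(1-\gamma_{i'})$. The bracket is thus nonnegative by (\ref{three}), and $S>0$ in this case too. \qed

\section{Proof of Theorem \ref{two}}
Put $\alpha=\sqrt{w_1}$, $\beta=\sqrt{-w_2}$, $v_1=\alpha u_1$ and $v_2=\beta u_2$, so that $j(h)=\av{\alpha v_1-\beta v_2}$. Let $j^*$ be the supremum of $j$, and let $j_c$ be its maximum among constant controls. Define
$$
G(v_1,v_2,h)=2\alpha v_1-(m_1+h)v_1^2-2\beta v_2+(m_2+h)v_2^2 .
$$
By (\ref{var}), every $H^1$ function $v$ with the period of $h$ satisfies
\begin{equation}\label{saddle}
j(h)\le\av{G(v_1,v,h)-d_1v_1'^2+d_2v'^2},\qquad\text{with equality for }v=v_2 .
\end{equation}
The function $v_2$ takes its values in ${\cal I}=[\beta/(m_2+\bar h),\beta/m_2]$. For $v\in\cal I$, put $g(v)=\beta/v-m_2\in[0,\bar h]$. Maximizing over the first argument shows that
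\begin{equation}\label{G}
G(\,\cdot\,,v,g(v))\le j(g(v))\le j_c .
\end{equation}

\subsection{The case $d_1\ge d_2$}
In (\ref{saddle}), let $v(x)$ be the point of $\cal I$ nearest to $v_1(x)$. Then $|v'|\le|v_1'|$. Also $(h-g(v))(v^2-v_1^2)\le0$, because $g(v)=0$ where $v_1>v$, and $g(v)=\bar h$ where $v_1<v$. Hence $G(v_1,v,h)\le G(v_1,v,g(v))\le j_c$, and so $j(h)\le j_c$.

\subsection{The case $d_1<d_2$}
If the best constant $e^*$ is interior, then $\sum_iw_i/(m_i+e^*)^2=0$. This implies (\ref{test}), and (\ref{small}) gives $j^*>j_c$. Assume from now on that $j^*>j_c$. The argument borrows two ideas from the one-dimensional calculus of variations: cutting and reflecting at critical points of the long-range field \cite{muller,ren}, and the exclusion of self-intersections of a minimizing loop \cite{leizarowitz}.

For a control $h$ of period $T$ and $T$-periodic $H^1$ functions $v$ and $z$, consider
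$$
{\cal A}(v,z,h)=\int_0^T\Big[d_1v'^2+(m_1+h)v^2-2\alpha v+\frac{z^2}{d_2}+\frac{(\beta+z')^2}{m_2+h}+j^*\Big]dx .
$$
This is strictly convex in $(v,z)$. Its minimizer is $v=v_1$, $z=d_2v_2'$, and its minimum is $T(j^*-j(h))\ge0$. Unless stated otherwise, $z$ will denote this minimizer. Note that
\begin{equation}\label{z}
z'=(m_2+h)v_2-\beta=(h-g(v_2))\,v_2 .
\end{equation}

\emph{Existence.} The functions $v_i$, $1/v_i$, $v_i''$, and hence $v_i'$, are bounded independently of the control. Put $\tilde v=\alpha/(m_1+g(v_2))$. Then $|\tilde v'|\le C|z|$, where $C$ denotes constants independent of the control. By (\ref{z}), $(m_1+h)\tilde v=\alpha+z'\tilde v/v_2$. Testing the equation for $v_1$ with $\tilde v$ gives
$$
\alpha\av{\tilde v-v_1}=\av{d_1\tilde v'v_1'-z\,(v_1\tilde v/v_2)'}.
$$
Since $\alpha\tilde v-\beta v_2=j(g(v_2(x)))\le j_c$ at every point, it follows that
\begin{equation}\label{bound}
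j(h)\le j_c+C\av{|z|}.
\end{equation}

Let $0<\varepsilon<(j^*-j_c)/2$, and choose $h$ with $j(h)>j^*-\varepsilon$. The integrand of $\cal A$ then has mean less than $\varepsilon$. Almost everywhere on $\{z=0\}$ one has $z'=0$, and the integrand is at least $j^*-j_c>\varepsilon$. So its mean is less than $\varepsilon$ on some component of $\{z\ne0\}$, of length $L$ say. Extend $v_1$ and $h$ from this component by even reflection, and $z$ by odd reflection. The result is a control of period $2L$ with $j>j^*-\varepsilon$. Its steady state $v_2$ is the even extension of the old one, which is monotone on the component. For this control $\av{|z|}\le C\min(L,1/L)$, so (\ref{bound}) confines $L$ to a compact subset of $(0,\infty)$.

Now let $\varepsilon\to0$. Along a subsequence the periods converge, the controls converge weakly$^*$, and the steady states converge locally in $C^1$. The limit is an optimal control.

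\emph{Transversality.} Let $h$ be any optimal control. By (\ref{deriv}), $\delta j=\av{(v_2^2-v_1^2)\,\delta h}$. Hence $h=0$ where $v_1>v_2$, and $h=\bar h$ where $v_1<v_2$. Consequently
$$
{\cal H}=d_1v_1'^2-d_2v_2'^2+G(v_1,v_2,h)=d_1v_1'^2-d_2v_2'^2+G(v_1,v_2,0)+\bar h\max(v_2^2-v_1^2,0)
$$
is Lipschitz in $x$. The last term has derivative $h\,(v_2^2-v_1^2)'$ a.e., and so ${\cal H}'=0$ a.e.\ by (\ref{ss}). Dilating $h$ has the same effect on $j$ as multiplying $d_1$ and $d_2$ by a common factor. Optimality and (\ref{deriv}) therefore give $\av{d_1v_1'^2-d_2v_2'^2}=0$, and (\ref{saddle}) shows that ${\cal H}=j^*$.

At a point where $v_1=v_2$, the function $G$ does not depend on $h$, and it is at most $j_c$ by (\ref{G}). At such a point $d_1v_1'^2-d_2v_2'^2\ge j^*-j_c>0$, and so $|v_1'|>|v_2'|$. Thus the zeros of $v_1-v_2$ are simple, and $h$ switches between $0$ and $\bar h$ at each of them and nowhere else. Moreover, $v_1'>0$ at a switch from $\bar h$ to $0$, and $v_1'<0$ at a switch from $0$ to $\bar h$.

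\emph{Counting the switches.} Let $T$ be the least period of $h$. It is claimed that the closed planar curve $x\mapsto(z(x),v_1(x))$, $0\le x\le T$, is simple. Suppose that it takes the same value at $x_1$ and $x_2$, where $0<x_2-x_1<T$. It then splits into two closed loops. Each defines a periodic triple $(v,z,h)$ with ${\cal A}\ge0$, and the two values of $\cal A$ add up to $0$. So the loop over $[x_1,x_2]$ is the minimizer for its own control. Hence $v_1$ and $v_2=(\beta+z')/(m_2+h)$, restricted to $[x_1,x_2]$, extend periodically as $C^1$ functions. The state $(v_1,v_2,v_1',v_2')$ is therefore the same at $x_1$ and $x_2$. This state determines the solution from there on, since $h$ is given by the sign of $v_1-v_2$ and all switches are transversal. Thus $x_2-x_1$ is a period, a contradiction.

By (\ref{z}) and Lemma \ref{range}, $z'$ is positive where $h=\bar h$ and negative where $h=0$, and it is bounded away from $0$. So the tangent $(z',v_1')$ is never vertical between switches. At a switch from $\bar h$ to $0$ it jumps from the first to the second quadrant. At a switch from $0$ to $\bar h$ it jumps from the third to the fourth. In both cases $v_1'$ is continuous, so the tangent turns counterclockwise, through less than $\pi$, across the vertical. The total turning of the tangent is therefore $\pi$ times the number of switches in a period. By Hopf's theorem on turning tangents, it equals $\pm2\pi$ for a simple closed piecewise smooth curve without cusps. Hence there are exactly two switches per period, and $h$ is a periodic network. \qed

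\end{document}
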